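\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gs}{\nabla_{\!\Sigma}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\AlgName}{\textsc{EigAlloc}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
The Exact Feedback--Storage Trade-off for Minimizing\\ Concave Costs of Shortfalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A server divides a random supply among users who keep it in buffers, and each user incurs a concave cost of its long-term average shortfall.
With infinite buffers, the optimum can be reached without ever observing the buffer levels.
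We determine what knowledge of these levels is worth when the buffer sizes $B_i$ are finite, of order $n$, and the levels are reported over Gaussian channels.
There is a sharp threshold on the feedback capacity.
For independent users it is $2\pi^2\sum_i\sigma_i^2/B_i^2$ nats per slot, where $\sigma_i^2$ is the variance of consumption and the sum is over the fully served users.
Below the threshold, the smallest gap to the infinite-buffer optimum has order $1/n$ up to a logarithmic factor, as it does with no feedback.
Above the threshold, the gap is exponentially small in $n$, and we find the exact exponent for every capacity.
The capacity needed for a given exponent is twice the principal Dirichlet eigenvalue of an explicit polytope of buffer levels.
When users report separately, the polytope is replaced by its best inscribed box.
The optimal exponent under perfect knowledge follows as a limiting case.
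\end{abstract}
\begin{IEEEkeywords}
Control over communications, Large deviations, Smart grid, Stochastic systems
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{S}{torage} and feedback are two ways of protecting a system against randomness, and designers have to trade one for the other.
The feedback rate needed for control is well understood for stabilizing linear plants \cite{TatikondaM2004} and for quadratic costs \cite{KostinaH2019,GuoK2019}.
For general plants and costs, it is known to within a few bits per slot at low rates, in terms of an optimization over all causal policies \cite{AtayCK2026}.
Large buffers need far less than one bit per slot, so these results do not say how much they need.

We answer this question for the allocation problem of Bhimaraju, Chatterjee, and Varshney \cite{BhimarajuCV2023}, in which a scarce random supply is shared among users whose dissatisfaction is concave in their average shortfall.
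They showed that with infinite buffers, an optimal policy hands out fixed fractions of the supply and ignores the buffer levels.
They asked what happens with finite buffers, and whether knowing the levels then helps.

Concavity makes this question delicate.
The optimal allocation gives all but one of the served users exactly their mean consumption, so their buffers have no drift.
An empty buffer causes a shortfall, and a full buffer spills resource that another user needs.
The server has to keep many buffers away from both ends, using a supply it does not control.
Versions of this difficulty appear in several applications.

{\bf Streaming and scheduling. }
A base station does not normally see the playback buffers of its users \cite{BhimarajuZC2021}.
The value of queue-length reports was studied in \cite{JagannathanMZ2011,JagannathanM2013}.
In particular, \cite{JagannathanM2013} shows that any fixed positive reporting frequency preserves the overflow exponent of longest-queue-first scheduling as the buffers grow.
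This suggests looking for the real trade-off at rates that vanish with the buffer size.

{\bf Energy storage. }
Batteries sit at customer premises, and their charge reaches the operator over a metering network.
For a single battery whose charge is known exactly, \cite{SrivastavaK2013} studies how utility and the probability of discharge scale with its size.

{\bf Inventory. }
For a single store, stockouts and overflows fall exponentially in its size once allocations may adapt slightly to the exact stock level \cite{OnyezeSHB2025}.
A supplier of many remote stores must first be told those levels.

\subsection{Contributions}
We take buffers of order $n$ and feedback capacity $r/n^2$.
First, we prove a lower bound on the dissatisfaction of every reporting and allocation policy, in terms of an eigenvalue problem on a polytope.
Next, we give an algorithm that matches the exponent of this bound for every $r$ above a threshold $r_c$.
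In almost every slot, it simply adds a fixed linear function of the noisy received signal to the nominal allocation.
Finally, we show that below $r_c$, feedback improves the order of the gap by at most a logarithmic factor.
Together, these results answer the finite-buffer question of \cite{BhimarajuCV2023} for large buffers and i.i.d.\ inputs.

Sec.~\ref{sec:model} sets up the model.
Sec.~\ref{sec:reduction} states the main theorem and proves the lower bound.
Sec.~\ref{sec:above} and Sec.~\ref{sec:below} give the policies for the two sides of the threshold, and Sec.~\ref{sec:conclusion} lists what remains open.

\section{System Model}
\label{sec:model}

The number of users $m$ is fixed.
User $i$ has a buffer of size $B_i=nb_i$, initially empty, where $b_i>0$ is fixed and the integer $n$ is large.
In slot $t$, the server sees the supply $c(t)$ and gives $S_i(t)\ge0$ to user $i$, with $\sum_iS_i(t)\le c(t)$.
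The user then tries to consume $F_i(t)$.
Its shortfall, overflow, and buffer level are
\begin{align}
\kappa_i(t)&=(F_i(t)-Q_i(t)-S_i(t))^+,\nonumber\\
o_i(t)&=(Q_i(t)+S_i(t)-F_i(t)-nb_i)^+,\nonumber\\
Q_i(t+1)&=Q_i(t)+S_i(t)-F_i(t)+\kappa_i(t)-o_i(t).
\label{eq:dynamics}
\end{align}
Its dissatisfaction is $V_i(\bar\kappa_i)$, where
\begin{align*}
\bar\kappa_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EX\kappa_i(t).
\end{align*}

The users are partitioned into groups, each with one \emph{reporter}.
The extreme cases are a single reporter for everyone and one reporter per user.
A reporter knows the past consumption of its own users and everything the server saw and did in earlier slots.
At the start of slot $t$, it sends a real number $X_i(t)$ for each of its users, and the server receives
\begin{align*}
Y_i(t)=X_i(t)+Z_i(t).
\end{align*}
The $Z_i(t)$ are standard Gaussian and independent of each other and of the supply and consumption.
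The server observes only $c$ and $Y$.
A policy may use a shared random seed and private seeds at the reporters.
It has \emph{feedback budget} $r$ if
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac12\EX|X(t)|^2\le\frac r{n^2}.
\label{eq:budget}
\end{align}
We call $\frac12|X(t)|^2$ the energy used in slot $t$.
The total channel capacity under \eqref{eq:budget} is $\frac m2\log(1+\frac{2r}{mn^2})\sim r/n^2$ nats per slot.

\subsection{Assumptions}
\label{sec:assumptions}

The vectors $(c(t),F(t))$ are i.i.d.\ over time with a known law, and have entries in $[0,M]$.
The supply and the consumption vectors of the different groups are mutually independent.
The covariance matrix of $F(t)$ is positive definite.
We write $\bar c=\EX c(t)$ and $f_i=\EX F_i(t)$.

Each $V_i$ is concave and increasing with $V_i(0)=0$, and there is an $\alpha\in(0,1]$ such that
\begin{align}
V_i(x)=x^{\alpha+o(1)}\quad\text{as }x\downarrow0.
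\label{eq:alpha}
\end{align}
Costs with finite slope at zero have $\alpha=1$.

By \cite[Thm.~1]{BhimarajuCV2023}, the optimum with infinite buffers is
\begin{align}
\bar V=\min_{\{0\le k_i\le f_i\}}\ &\frac1m\sum_iV_i(k_i)
\label{eq:static}\\
\text{subject to}\ \ &\sum_ik_i\ge\sum_if_i-\bar c.\nonumber
\end{align}
Some minimizer has at most one \emph{partly served} user, meaning one with $0<k_i<f_i$ \cite[Claim~2]{BhimarajuCV2023}.
We consider the nondegenerate case of scarce supply: the minimizer $k^*$ is unique, exactly one user is partly served, and the set $N=\{i:k_i^*=0\}$ of \emph{fully served} users is nonempty.
Remark~\ref{rem:ties} covers ties.
Label the partly served user $0$, and put $N_+=N\cup\{0\}$ and $d=|N|$.

For a set $A$ of users, $x_A$ means $\sum_{i\in A}x_i$.
Boldface denotes vectors indexed by $N$, so $\vv x=(x_i)_{i\in N}$.
Let $\Sigma$ be the covariance matrix of $\vv F(t)$.
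The constraint in \eqref{eq:static} is tight at $k^*$, so
\begin{align}
f_N<\bar c<f_{N_+},\qquad k_0^*=f_{N_+}-\bar c.
\label{eq:slack}
\end{align}

\subsection{Objective}
The \emph{gap} of a policy is
\begin{align*}
\Delta=\frac1m\sum_iV_i(\bar\kappa_i)-\bar V.
\end{align*}
We want to find $\Delta_n(r)$, the infimum of $\Delta$ over policies with budget $r$.
Thus $\Delta_n(0)$ is the best gap without feedback.
We write $\Delta_n(\infty)$ for the best gap when the server sees all past consumption, and hence all buffer levels.
Throughout, $C$ and $\delta$ denote positive constants that do not depend on $n$ or on the policy, and may change from one statement to the next.

\section{Reduction to an Eigenvalue Problem}
\label{sec:reduction}

Two kinds of rare events can hurt even a fully informed server.
A set of users may consume more than the whole supply for a long time, or the supply may exceed the consumption of $N_+$ for a long time.
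For nonempty $A\subseteq N$, their decay rates are
\begin{align*}
\theta_A&=\sup\{\theta\ge0:\EX e^{\theta(F_A-c)}\le1\},\\
\theta_+&=\sup\{\theta\ge0:\EX e^{\theta(c-F_{N_+})}\le1\}.
\end{align*}
By \eqref{eq:slack}, these lie in $(0,\infty]$.
For $E\ge0$, let $P_E$ be the polytope of all $\vv q\in\prod_{i\in N}[0,b_i]$ with
\begin{align}
q_A\ge\frac E{\alpha\theta_A}\ \ (\emptyset\ne A\subseteq N),\qquad
q_N\le b_{N_+}-\frac E{\theta_+},
\label{eq:polytope}
\end{align}
where $E/\infty=0$.
Note that $P_0$ is the whole box.

Write $\gs=\Sigma^{1/2}\nabla$ and $\LL=\nabla\cdot\Sigma\nabla$.
The principal Dirichlet eigenvalue of $-\LL$ on a nonempty bounded open set $\Omega$ is
\begin{align*}
\lambda(\Omega)=\inf\left\{\int|\gs\psi|^2:\psi\in C_c^\infty(\Omega),\ \int\psi^2=1\right\}.
\end{align*}
Call $\Omega$ a \emph{product set} if $\Omega=\prod_\ell\Omega_\ell$, with one factor for each group that meets $N$, in the coordinates of that group.
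Since $\Sigma$ is block diagonal, $\lambda(\Omega)=\sum_\ell\lambda(\Omega_\ell)$.
Define
\begin{align}
R(E)=2\inf\{\lambda(\Omega):\Omega\subseteq P_E\text{ an open product set}\},
\label{eq:rate}
\end{align}
with $R(E)=\infty$ if $P_E$ has no interior, and let $r_c=R(0)$.
If the consumptions are uncorrelated with variances $\sigma_i^2$, then
\begin{align*}
r_c=2\pi^2\sum_{i\in N}\frac{\sigma_i^2}{b_i^2}.
\end{align*}

\begin{theorem}
\label{thm:main}
Under the assumptions of Sec.~\ref{sec:assumptions}, the following hold.
\begin{enumerate}
\item[(a)] If $0\le r<r_c$, then for all large $n$,
\begin{align*}
\frac\delta n\le\Delta_n(r)\le\Delta_n(0)\le\frac{C\log n}n.
\end{align*}
The logarithm can be dropped if $V_i'(0)<\infty$ for all $i\in N$.
\item[(b)] If $r_c<r\le\infty$, then
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\Delta_n(r)=E^*(r),
\end{align*}
where $E^*(r)=\sup\{E\ge0:R(E)<r\}\in(0,\infty]$.
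\end{enumerate}
\end{theorem}

Given $N$, the threshold does not depend on the costs, the law of the supply, or the grouping.
The exponent can depend on all three.
For example, if $N=\{1\}$, $\theta_{\{1\}}<\infty$, and $b_0$ is large, then
\begin{align*}
E^*(r)=\alpha\theta_{\{1\}}b_1\left(1-\sqrt{r_c/r}\right).
\end{align*}
So four times the threshold capacity buys half the exponent of perfect knowledge.

With a single reporter, $R(E)$ is twice the eigenvalue of the interior of $P_E$.
With one reporter per user, it is the value of the convex program
\begin{align*}
\min_{\{0\le l_i<u_i\le b_i\}}\ &\sum_{i\in N}\frac{2\pi^2\sigma_i^2}{(u_i-l_i)^2}\\
\text{subject to}\ \ &l_A\ge\frac E{\alpha\theta_A}\ \ \forall A,\quad u_N\le b_{N_+}-\frac E{\theta_+}.
\end{align*}
These can differ even for independent users.
Take $d=2$, $\Sigma=I$, $b_1=b_2=1$, $b_0$ large, and $\theta_N<\theta_{\{1\}}=\theta_{\{2\}}=\infty$.
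At $E=\alpha\theta_N$, the polytope is half of the unit square, cut along a diagonal, and has eigenvalue $5\pi^2$.
Joint reporting then needs $R(E)=10\pi^2$, while separate reporting needs $16\pi^2$.

\begin{remark}
The closest work on the information side is that of Leighton \emph{et al.} \cite{LeightonBEMA2026}, which develops the entropy accounting of \cite{TouchetteL2000}.
For a steady state without reflecting boundaries, they bound the information rate by the entropy growth of the uncontrolled system, which for a diffusion is a Fisher information.
They relate its minimization to a Schr\"odinger ground state, and attain the bound for state-independent dynamics by time reversal.
The rate $2\lambda(\Omega)$ for confining a free Brownian particle is what their theory predicts, and our cruise phase in Sec.~\ref{sec:above} imitates their controlled dynamics.
Our problem differs in four ways.
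First, buffers do reflect, and the server can learn a level without feedback by flooding or starving the user, so this option has to be priced.
Second, we assume neither a steady state nor a density.
Third, our policies use actual channels, separate reporters, and a limited random supply.
Finally, no confinement region is given in advance, and identifying it as $P_E$ is what yields the exponent.
On the queueing side, optimal large-deviations exponents with fully observed queues are studied in \cite{BertsimasPT1998,StolyarR2001,VenkataramananL2010}.
\end{remark}

This section proves the lower bounds on the gap.
The proof of Theorem~\ref{thm:main} is completed in Sec.~\ref{sec:below}.

\begin{theorem}
\label{thm:lower}
If $r<r_c$, then $\Delta_n(r)\ge\delta/n$ for large $n$.
If $r<R(E)$, or if $r=\infty$ and $P_E=\emptyset$, then $\Delta_n(r)\ge e^{-nE-o(n)}$.
\end{theorem}

We begin by expressing the gap through two quantities that vanish at the static optimum.
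One is the shortfall of $N$.
The other is the \emph{waste}
\begin{align*}
w(t)=c(t)-S_{N_+}(t)+o_{N_+}(t)\in[0,M],
\end{align*}
whose average $\bar w$ is defined like $\bar\kappa_i$.

\begin{claim}
\label{claim:gap}
Every policy satisfies
\begin{align*}
\frac1C\Big(\bar w+\bar\kappa_N+\sum_{i\in N}V_i(\bar\kappa_i)\Big)
\le\Delta\le C\Big(\bar w+\sum_{i\in N}V_i(\bar\kappa_i)\Big).
\end{align*}
\end{claim}
\begin{proof}
Summing \eqref{eq:dynamics} over $N_+$ and over time gives
\begin{align*}
\frac1T\sum_{t\le T}\EX w(t)=\frac1T\sum_{t\le T}\EX\kappa_{N_+}(t)-k_0^*+\OO(n/T).
\end{align*}
Hence $\bar w\le\|\bar\kappa-k^*\|_1$ and $\bar\kappa_0\le k_0^*+\bar w$.
Clearly $\bar\kappa_N\le\|\bar\kappa-k^*\|_1$ as well.

Summing \eqref{eq:dynamics} over all users shows that $\bar\kappa$ is feasible for \eqref{eq:static}.
Write it as a convex combination of vertices of the feasible set.
The vertices other than $k^*$ have total weight at least $\|\bar\kappa-k^*\|_1/C$, and each has objective value above $\bar V$.
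Concavity gives $\|\bar\kappa-k^*\|_1\le C\Delta$.

For $j\notin N$ we have $k_j^*>0$, so concavity and monotonicity give
\begin{align*}
|V_j(x)-V_j(k_j^*)|\le|x-k_j^*|\,V_j(k_j^*)/k_j^*.
\end{align*}
Thus $\sum_{i\in N}V_i(\bar\kappa_i)\le m\Delta+C\|\bar\kappa-k^*\|_1$, which proves the first inequality.
The second follows from $\bar\kappa_0\le k_0^*+\bar w$ and from $\bar\kappa_j\le f_j=k_j^*$ for $j\notin N_+$.
\end{proof}

The next claim shows that leaving $P_E$ is costly.

\begin{claim}
\label{claim:exit}
Condition on any history with $\vv Q(t)/n\notin P_E$.
Over the next $Cn$ slots, under any allocation, either the expected shortfall of $N$ is at least $e^{-nE/\alpha-o(n)}$ or the expected waste is at least $e^{-nE-o(n)}$.
\end{claim}
\begin{proof}
We use the classical Cram\'er bound.
Let $\xi_1,\xi_2,\ldots$ be bounded and i.i.d.\ with negative mean, and let $\EX e^{\theta\xi_1}=1$ with $0<\theta<\infty$.
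For $a>0$ and $k=\lceil na/\EX[\xi_1e^{\theta\xi_1}]\rceil$,
\begin{align}
\PR(\xi_1+\cdots+\xi_k\ge na+1)\ge e^{-n\theta a-o(n)}.
\label{eq:cramer}
\end{align}
Indeed, under the law tilted by $e^{\theta\xi}$, the central limit theorem puts the sum in $[na+1,na+\sqrt n]$ with probability bounded below.

A constraint in \eqref{eq:polytope} can fail only if $E>0$ and its decay rate is finite.
Over any interval starting at $t$, \eqref{eq:dynamics} gives
\begin{align*}
\textstyle\sum\kappa_A&\ge\textstyle\sum(F_A-c)-Q_A(t),\\
\textstyle\sum w&\ge\textstyle\sum(c-F_{N_+})-(nb_{N_+}-Q_N(t)).
\end{align*}
Apply \eqref{eq:cramer} to the first line with $a=E/(\alpha\theta_A)$, or to the second with $a=E/\theta_+$, according to which constraint fails.
\end{proof}

It remains to show that staying in $P_E$ takes information.
Let $\gamma_s$ be the centered Gaussian law with covariance $s\Sigma$.
For a law $\mu$ with density $\psi^2$, $\psi\ge0$, let $h(\mu)$ be its differential entropy and $J(\mu)=4\int|\gs\psi|^2$ its Fisher information.
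De~Bruijn's identity states that $\frac d{ds}h(\mu*\gamma_s)=\frac12J(\mu*\gamma_s)$, and $J(\mu*\gamma_s)$ is non-increasing in $s$ \cite{Stam1959}.
So every compactly supported $\mu$ satisfies
\begin{align}
h(\mu*\gamma_{2\tau})-h(\mu*\gamma_\tau)\ge\tfrac\tau2J(\mu*\gamma_{2\tau}).
\label{eq:debruijn}
\end{align}

\begin{claim}
\label{claim:fisher}
If $r'<R(E)$, there are $\tau,\delta_0>0$ with the following property.
If $\mu$ is a law on $P_0$ under which the groups are independent, and $\mu(P_E)\ge1-\delta_0$, then $J(\mu*\gamma_{2\tau})\ge2r'$.
\end{claim}
\begin{proof}
The compactness argument is in Appendix~\ref{sec:app-fisher}.
\end{proof}

Given $\tau$, divide time into blocks starting at $t_k=1+k\lfloor\tau n^2\rfloor$.
Put $\vv x_k=\vv Q(t_k)/n$ and $\pi_k=\PR(\vv x_k\notin P_E)$, and let $\bar\pi$ be the upper limit of the running averages of $\pi_k$.

\begin{claim}
\label{claim:info}
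If $r<R(E)$, there are $\tau,\delta>0$ such that, for all large $n$, every policy with budget $r$ satisfies
\begin{align*}
\bar\pi+n(\bar\kappa_N+\bar w)\ge\delta.
\end{align*}
\end{claim}
\begin{proof}
Fix $r'\in(r,R(E))$, take $\tau,\delta_0$ from Claim~\ref{claim:fisher}, and put $\eta=\tau(r'-r)/4$.
Let $\GG(t)$ be generated by the shared seed and the values of $c$ and $Y$ before slot $t$.
Write $\GG_k=\GG(t_k)$, and let $\mu_k$ be the conditional law of $\vv x_k$ given $\GG_k$.

The groups are independent under $\mu_k$.
To see this, fix the server's observations.
Their likelihood is a product over groups, and each factor depends only on the consumption and private seed of that group.
These variables are independent across groups a priori, so they remain independent.
The levels of each group are functions of its consumption and the server's observations.

Let $\boldsymbol\xi_k=\frac1n\sum(\vv F-\vv f)$ and $\vv u_k=\frac1n\sum(\vv S-\vv f)$, with sums over block $k$.
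By the central limit theorem and uniform integrability, we can use $\boldsymbol\xi_k$ and fresh randomness to construct $\boldsymbol\zeta_k\sim\gamma_\tau$ with $\EX\|\boldsymbol\zeta_k-\boldsymbol\xi_k\|_1=o(1)$.
It is independent of $(\vv x_k,\GG_k)$.
By \eqref{eq:dynamics},
\begin{align}
\vv x_k-\boldsymbol\zeta_k=\vv x_{k+1}-\vv u_k-\vv e_k,
\label{eq:block}
\end{align}
where $\vv e_k=\boldsymbol\zeta_k-\boldsymbol\xi_k+\frac1n\sum(\boldsymbol\kappa-\vv o)$.

Choose $s>0$ with $\frac d2\log(1+s/\tau)\le\eta$.
Let $\vv G\sim\gamma_\tau$ and $\vv G'\sim\gamma_s$ be independent of each other and of everything else.
Define
\begin{align*}
a_k=h(\vv x_k+\vv G\mid\GG_k),\qquad
\vv H_k=\vv x_k-\boldsymbol\zeta_k+\vv G+\vv G'.
\end{align*}
The sequence $a_k$ is bounded because $\vv x_k\in P_0$.
We compare $a_k$ with $a_{k+1}$ in three steps.

\emph{Consumption adds entropy.}
By Markov's inequality, $\mu_k(P_E)\ge1-\delta_0$ with probability at least $1-\pi_k/\delta_0$.
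Adding $\vv G'$ cannot reduce entropy, so \eqref{eq:debruijn} and Claim~\ref{claim:fisher} give
\begin{align}
h(\vv H_k\mid\GG_k)\ge a_k+\tau r'(1-\pi_k/\delta_0).
\label{eq:step1}
\end{align}

\emph{Feedback removes a limited amount.}
For $t\ge t_k$, the pair $(c(t),Z(t))$ is independent of $(\vv H_k,X(t),\GG(t))$.
Therefore
\begin{align*}
I(\vv H_k;c(t),Y(t)\mid\GG(t))&\le I(X(t);Y(t)\mid\GG(t))\\
&\le\tfrac12\EX|X(t)|^2.
\end{align*}
If $I_k$ is the expected energy used in block $k$, the chain rule gives
\begin{align}
h(\vv H_k\mid\GG_k)\le h(\vv H_k\mid\GG_{k+1})+I_k.
\label{eq:step2}
\end{align}

\emph{The ends of the buffers remove little unless losses are large.}
The vector $\vv u_k$ is $\GG_{k+1}$-measurable.
By \eqref{eq:block}, $\vv H_k+\vv u_k$ is the sum of $\vv x_{k+1}+\vv G$ and $\vv G'-\vv e_k$.
The sum reveals no more about $(\vv x_{k+1},\vv e_k)$ than the two terms do, so
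\begin{align*}
&h(\vv H_k\mid\GG_{k+1})-h(\vv G+\vv G')\\
&\qquad\le a_{k+1}-h(\vv G)+I(\vv e_k;\vv G'-\vv e_k).
\end{align*}
Let $\vv z$ be a nearest point of $\mathbb Z^d$ to $\vv e_k$.
Then $\|\vv z\|_1\le2\|\vv e_k\|_1$ and $|\vv e_k-\vv z|^2\le\|\vv e_k\|_1$.
Conditioning on $\vv z$ bounds the last mutual information by $H(\vv z)+C\EX|\vv e_k-\vv z|^2$.
By Gibbs' inequality, the discrete entropy satisfies
\begin{align*}
H(\vv z)\le\beta\,\EX\|\vv z\|_1+\log\sum_{z\in\mathbb Z^d}e^{-\beta\|z\|_1},
\end{align*}
and the logarithm is at most $\eta$ for a large constant $\beta$.
Since $h(\vv G+\vv G')-h(\vv G)\le\eta$, we obtain
\begin{align}
h(\vv H_k\mid\GG_{k+1})\le a_{k+1}+2\eta+C\EX\|\vv e_k\|_1.
\label{eq:step3}
\end{align}

Combine \eqref{eq:step1}--\eqref{eq:step3} and average over $k$.
The terms $a_k$ telescope, and $I_k$ averages to at most $\tau r$.
Since $o_N\le w$, the terms $\EX\|\vv e_k\|_1$ average to at most $o(1)+\tau n(\bar\kappa_N+\bar w)$.
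Thus
\begin{align*}
2\eta\le\frac{\tau r'}{\delta_0}\bar\pi+C\tau n(\bar\kappa_N+\bar w)+o(1),
\end{align*}
where the $o(1)$ term does not depend on the policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $E=0$ we have $\bar\pi=0$, so Claims~\ref{claim:gap} and~\ref{claim:info} give $\Delta\ge\delta/n$ whenever $r<r_c$.

For general $E$ with $r<R(E)$, they give either $\Delta\ge\delta/n$, which suffices, or $\bar\pi\ge\delta$.
If $P_E=\emptyset$, then $\bar\pi=1$ for every policy, with $\tau=1$, say.
A block is longer than $Cn$ slots for large $n$, so applying Claim~\ref{claim:exit} in each block yields
\begin{align*}
\bar\pi\le e^{o(n)}\left(e^{nE/\alpha}\bar\kappa_N+e^{nE}\bar w\right).
\end{align*}
When $\bar\pi\ge\delta$, either $\bar w\ge e^{-nE-o(n)}$ or $\bar\kappa_i\ge e^{-nE/\alpha-o(n)}$ for some $i\in N$.
In the second case, \eqref{eq:alpha} gives $V_i(\bar\kappa_i)\ge e^{-nE-o(n)}$.
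Claim~\ref{claim:gap} finishes the proof.
\end{proof}

\begin{remark}
\label{rem:channels}
The Gaussian form of the channel entered only through the bound on $I(X(t);Y(t)\mid\GG(t))$.
Theorem~\ref{thm:lower} therefore holds for any independent memoryless channels, one per reporter, of total capacity $r/n^2$.
\end{remark}

\section{Algorithm for Feedback Above the Threshold}
\label{sec:above}

Fix $E>0$ and a finite $r>R(E)$.
Our policy alternates between two phases.
A long \emph{cruise} phase keeps $\vv Q/n$ inside $P_E$ using weak signals.
A short \emph{recovery} phase uses strong signals to handle unusual supply or consumption.
Recovery is rare, so it uses a negligible share of the energy, as in intermittent feedback schemes \cite{Kramer1969}.

We first fix some parameters.
Take a product set in \eqref{eq:rate} with $2\lambda<r$, replace its factors by their convex hulls, and approximate these from inside.
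This gives $\Omega=\prod_\ell\Omega_\ell$ with smooth convex factors, closure in the interior of $P_E$, and $2\lambda(\Omega)<r$.
Choose a compact convex set $K$ in the interior of $P_E$ whose own interior contains $\overline\Omega$, and a point $\vv y^\circ\in\Omega$.

The inequalities \eqref{eq:polytope} are strict on $K$.
So there are $p\ge3$, $\vartheta_A\in(0,\theta_A)$, and $\vartheta_+\in(0,\theta_+)$ such that every $\vv y\in K$ satisfies
\begin{align}
\vartheta_Ay_A\ge d^{1/p}E/\alpha,\qquad\vartheta_+(b_{N_+}-y_N)\ge E.
\label{eq:margin}
\end{align}
There is then a $\rho>0$ such that, for all $A$ and $i$,
\begin{align}
\EX e^{\vartheta_A(F_A-c)},\ \EX e^{\vartheta_+(c-F_{N_+})},\ \EX e^{-\vartheta_+F_i}\le1-\rho.
\label{eq:mgf}
\end{align}
The policy also uses a constant $C_0$, fixed in Claim~\ref{claim:recovery}, and a small $\epsilon>0$, chosen last.
Constants $C,C_0,C_1$ do not depend on $\epsilon$, but $\OO(\cdot)$ terms may.
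We write $x_i=Q_i/n$.

{\bf Recovery. }
The server forms an estimate $\hat x$ of $x$ and steers toward a target $y$, with $y_0=\epsilon$.
In the first slot, $\vv y$ is the point of $K$ nearest to $\hat{\vv x}$.
It then moves to $\vv y^\circ$ in $n^2$ equal steps and stays there, so it never leaves $K$.
Deficit and excess are measured by
\begin{align*}
\Psi_-(x,y)&=\frac E\alpha\left\|\big((1-x_i/y_i)^+\big)_{i\in N}\right\|_p,\\
\Psi_+(x,y)&=\vartheta_+\sum_{i\in N_+}\chi(x_i-y_i),
\end{align*}
where $\chi(0)=0$ and $\chi'(z)=\min(1,z^+/\epsilon)$.
Scheduling by the gradient of a $p$-norm is an idea from \cite{VenkataramananL2010}.

{\bf Cruise. }
Let $\phi_\ell$ be the principal eigenfunction of $\Omega_\ell$, with maximum $1$ and extended by zero.
For a small $\eta>0$, fixed in Appendix~\ref{sec:app-cruise}, define on $\Omega$
\begin{align*}
W(\vv v)=\sum_\ell\left(-2\log\phi_\ell(\vv v_\ell)+4\eta\,\phi_\ell(\vv v_\ell)^{-1/2}\right)\ge0,
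\end{align*}
where $\vv v_\ell$ collects the coordinates of group $\ell$.
The server turns the received signal into an order $\vv U$.
Orders can be negative or exceed the supply, so it keeps a signed debt $\vv D$.
The reporters track the scaled levels $\vv v$ that their users would have if the debt were settled.
The reporter of group $\ell$ raises an \emph{alarm} if any of the following holds for its own users:
\begin{align}
\phi_\ell(\vv v_\ell)\le n^{-1/20},\quad|D_i|\ge\epsilon n,\quad x_0\ge(C_0+3)\epsilon.
\label{eq:alarm}
\end{align}
Each reporter can compute its own coordinates of $\gs W(\vv v)$, since $W$ is a sum over groups and $\Sigma$ is block diagonal.
The full policy is \AlgName{} (Alg.~\ref{alg:eig}), in which unspecified signals and allocations are zero.

\begin{algorithm}
\caption{\AlgName{} (one cycle, repeated forever)}
\label{alg:eig}
\begin{algorithmic}[1]
\For{at most $2n^2$ slots} \Comment{Recovery}
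  \State Send $X_i=nQ_i$ and set $\hat x_i\gets Y_i/n^2$, for $i\in N_+$
  \If{$\hat x_i<y_i$ for some $i\in N$}
    \State $j\gets\arg\max_{i\in N}-\partial_{x_i}\Psi_-(\hat x,y)$
  \Else
    \State $j\gets\arg\min_{i\in N_+}\chi'(\hat x_i-y_i)$, with ties going to the largest $b_i-\hat x_i$
  \EndIf
  \State Give all of $c(t)$ to user $j$
  \State If $n^2$ slots have passed and $\|\hat x-y\|_\infty\le C_0\epsilon$, end the phase with \emph{success}
\EndFor
\State $\vv v\gets\vv x$, $\vv D\gets\vv 0$
\For{at most $n^9$ slots} \Comment{Cruise}
  \State A reporter with an alarm sends $n$ on all its channels; the others send their coordinates of $\vv X=-\gs W(\vv v)/n$
  \State Pay the amounts $D_i^+$, $i\in N$, in a fixed order as far as $c(t)$ allows, and give the rest to user $0$
  \State $\vv U\gets\vv f+\Sigma^{1/2}\vv Y$
  \State $\vv D\gets\vv D+\vv U-\vv S$, \ $\vv v\gets\vv v+(\vv U-\vv F)/n$
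  \State If $\|Y\|_\infty>n/2$, end the phase
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For every small $\epsilon>0$ and all large $n$, \AlgName{} has budget $r$ and gap $\Delta\le e^{-n(E-C\epsilon)}$.
\end{theorem}

The proof uses one claim for each phase.
Call a state \emph{good} if $\vv x\in K$ and $x_0\le(C_0+4)\epsilon$.
Both claims hold for small $\epsilon$ and large $n$, conditionally on the history before the phase.

\begin{claim}
\label{claim:recovery}
For a suitable $C_0$, recovery succeeds from any state with probability at least $1-e^{-\delta n^2}$.
If it starts from a good state, it has a shortfall in $N$ with probability at most $e^{-n(E/\alpha-C\epsilon)}$, and positive waste with probability at most $e^{-n(E-C\epsilon)}$.
\end{claim}
\begin{proof}
Replace every noise sample of magnitude above $n/4$ by zero.
This changes the phase with probability at most $e^{-\delta n^2}$, and ensures $\|\hat x-x\|_\infty\le1/n$.
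For the analysis, let the phase continue after it ends.
Write $\Psi_\pm(t)=\Psi_\pm(x(t),y(t))$, and let $\EX_t$ condition on the past and on $Z(t)$.
We show that both potentials satisfy
\begin{align}
\EX_te^{n\Psi_\pm(t+1)}\le(1-\rho_1)e^{n\Psi_\pm(t)}+e^{C_1\epsilon n}
\label{eq:drift}
\end{align}
for some $\rho_1>0$.
Clipping $x_i$ to $[0,b_i]$ increases neither potential, and moving the target changes them by $\OO(n^{-2})$.
So it is enough to study the step that adds $c/n$ to $x_j$ and subtracts $F/n$ from $x$.

\emph{Deficit.}
If $\Psi_-(t)<\epsilon$, the last term of \eqref{eq:drift} suffices.
Otherwise, the first branch of the algorithm is used, and the gradient of $\Psi_-$ is Lipschitz near $x$.
With $\boldsymbol\beta=-\nabla_{\vv x}\Psi_-(\hat x,y)\ge0$,
\begin{align*}
n\Psi_-(t+1)-n\Psi_-(t)\le\boldsymbol\beta\cdot\vv F-c\max_i\beta_i+\OO(1/n).
\end{align*}
Here $\beta_iy_i=(E/\alpha)z_i^{p-1}$ for some $\vv z\ge0$ with $\|\vv z\|_p=1$.
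H\"older's inequality and $z_i\le1$ give
\begin{align*}
E/\alpha\le\boldsymbol\beta\cdot\vv y\le d^{1/p}E/\alpha.
\end{align*}
Decompose $\boldsymbol\beta$ along its level sets as $\sum_A\omega_A\vartheta_A\vv 1_A$, with $\omega_A\ge0$ and $\sum_A\omega_A\vartheta_A=\max_i\beta_i$.
Then
\begin{align*}
\boldsymbol\beta\cdot\vv F-c\max_i\beta_i=\sum_A\omega_A\,\vartheta_A(F_A-c).
\end{align*}
Since $\boldsymbol\beta\cdot\vv y=\sum_A\omega_A\vartheta_Ay_A$, the sum $\sum_A\omega_A$ is bounded away from zero, and it is at most $1$ by \eqref{eq:margin}.
By convexity and \eqref{eq:mgf}, the exponential of the last display has mean at most $1-\rho\sum_A\omega_A$.
This proves \eqref{eq:drift} for $\Psi_-$.

\emph{Excess.}
Now let $\beta_i=\chi'(\hat x_i-y_i)\in[0,1]$ for $i\in N_+$, and let $k$ maximize $\beta_i$.
If $\beta_k<1$, then $\Psi_+(t)\le C\epsilon$ and the last term of \eqref{eq:drift} suffices.
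Suppose $\beta_k=1$.
The served user $j$ minimizes $\beta_i$ in both branches, because the first branch has $\hat x_j<y_j$ and hence $\beta_j=0$.
Up to $\OO(1/n)$, the increase of $n\Psi_+$ is at most
\begin{align*}
\vartheta_+\Big(\beta_jc-\sum_i\beta_iF_i\Big)
\le\beta_j\vartheta_+(c-F_{N_+})-(1-\beta_j)\vartheta_+F_k.
\end{align*}
By convexity and \eqref{eq:mgf}, the exponential of the right side has mean at most $1-\rho$.
This proves \eqref{eq:drift} for $\Psi_+$.

\emph{Success.}
Suppose $\|\hat x-y\|_\infty>C_0\epsilon$ with $C_0\ge3$.
Since $y_0=\epsilon$, either a user of $N_+$ is at least $(C_0-1)\epsilon$ above its target, or a user of $N$ is that far below.
For $C_0$ large enough, one of the potentials is then at least $2C_1\epsilon$.
In that case, \eqref{eq:drift} shows that $\Phi=e^{n\Psi_-}+e^{n\Psi_+}$ satisfies $\EX_t\Phi(t+1)\le(1-\rho_1/2)\Phi(t)$.
As $1\le\Phi\le e^{Cn}$, the test for success fails $n^2$ times in a row with probability at most $e^{Cn}(1-\rho_1/2)^{n^2}$.

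\emph{Losses.}
From a good state, both potentials start below $C\epsilon$, so \eqref{eq:drift} gives $\EX e^{n\Psi_\pm(t)}\le e^{C\epsilon n}$ at all times.
A shortfall at $i\in N$ requires $x_i\le M/n$, and hence $\Psi_-\ge E/\alpha-\epsilon$.
Waste requires user $j$ to overflow, so $x_j\ge b_j-M/n$.
Then $\beta_j=1$, so all $\beta_i$ equal $1$, and the tie rule gives $x_i\ge b_i-\OO(1/n)$ for all $i\in N_+$.
Since $\chi(z)\ge z-\epsilon$, \eqref{eq:margin} gives $\Psi_+\ge E-C\epsilon$.
Markov's inequality and a union bound over $2n^2$ slots complete the proof.
\end{proof}

\begin{claim}
\label{claim:cruise}
For small $\eta$, there is a $\Lambda<r$ such that a cruise phase following a successful recovery has these properties.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-\delta n^2}$, it has no shortfall in $N$ and no waste, and it ends in a good state.
\item[(b)] It lasts $n^9$ slots with probability $1-o(1)$, and its expected energy is at most $(\Lambda+o(1))n^7$.
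\end{enumerate}
\end{claim}
\begin{proof}
The calculation is in Appendix~\ref{sec:app-cruise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A cycle lasts at most $L=2n^2+n^9$ slots, and every slot uses energy $\OO(n^4)$.
In particular, recovery uses $\OO(n^6)$.
By Claims~\ref{claim:recovery} and~\ref{claim:cruise}(b), given any past, a cycle has expected energy at most $(\Lambda+o(1))n^7$ and expected length at least $(1-o(1))n^9$.
So for large $n$, its energy minus $r/n^2$ times its length has non-positive conditional mean.
Summing over the cycles that start by time $T$ bounds the expected energy up to $T$ by $(T+L)r/n^2$.
This gives \eqref{eq:budget}.

By Claims~\ref{claim:recovery} and~\ref{claim:cruise}(a), every cycle ends in a good state except with probability $2e^{-\delta n^2}$.
For a slot $t>2L$, take a union bound over the starting times of its cycle and of the previous one.
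This gives
\begin{align*}
\PR(\kappa_N(t)>0)&\le Le^{-n(E/\alpha-C\epsilon)}+CLe^{-\delta n^2},\\
\PR(w(t)>0)&\le Le^{-n(E-C\epsilon)}+CLe^{-\delta n^2}.
\end{align*}
Shortfall and waste per slot are bounded, and $L$ is polynomial in $n$.
The bound on $\Delta$ now follows from Claim~\ref{claim:gap} and \eqref{eq:alpha}.
\end{proof}

\section{Feedback Below the Threshold}
\label{sec:below}

Below $r_c$, we use the proportional policy of \cite{BhimarajuCV2023} with a small margin $\epsilon_n\ge0$ and no feedback.
Let $S_i(t)=s_ic(t)/\bar c$, where
\begin{align*}
s_i=f_i+\epsilon_n\ \ (i\in N),\qquad s_0=\bar c-f_N-d\epsilon_n,
\end{align*}
and $s_i=0$ for the other users.
Its analysis uses standard estimates for reflected random walks.

\begin{theorem}
\label{thm:blind}
With $\epsilon_n=C(\log n)/n$ and $C$ large, this policy has gap $\OO((\log n)/n)$.
If $V_i'(0)<\infty$ for all $i\in N$, then with $\epsilon_n=0$ it has gap $\OO(1/n)$.
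\end{theorem}
\begin{proof}
The increments $\xi_i=S_i-F_i$ are i.i.d.\ over time and satisfy $|\xi_i|\le M$.
User $0$ has mean increment at most $-k_0^*$.
So there are constants $\nu,\delta>0$ with
\begin{align*}
\EX e^{\nu Q_0(t+1)}\le(1-\delta)\EX e^{\nu Q_0(t)}+1,
\end{align*}
and its average overflow is $\OO(e^{-\nu nb_0})$.
By \eqref{eq:dynamics}, the average overflow of $i\in N$ is $\bar\kappa_i+\epsilon_n$.
Hence
\begin{align*}
\bar w\le\bar\kappa_N+d\epsilon_n+\OO(e^{-\nu nb_0}).
\end{align*}

Let $i\in N$.
If $\epsilon_n=0$, take expectations and average
\begin{align*}
(Q_i(t+1)-\tfrac{nb_i}2)^2\le(Q_i(t)+\xi_i(t)-\tfrac{nb_i}2)^2-nb_i\kappa_i(t)
\end{align*}
over time to get $\bar\kappa_i\le M^2/(nb_i)$.
If $\epsilon_n>0$, put $\nu_n=\epsilon_n/(2M^2)$.
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\begin{align*}
\EX e^{-\nu_nQ_i(t+1)}\le(1-\tfrac{\nu_n\epsilon_n}2)\EX e^{-\nu_nQ_i(t)}+e^{-\nu_nnb_i}.
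\end{align*}
A shortfall requires $Q_i\le M$, so $\bar\kappa_i=\OO(\epsilon_n^{-2}e^{-\nu_nnb_i})$, which is at most $n^{-2/\alpha}$ for large $C$.
In both cases, Claim~\ref{claim:gap} gives the stated gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:blind}.

For part (b), every compact subset of the interior of $P_0$ lies in $P_E$ for small $E>0$, so $E^*(r)>0$.
Letting $\epsilon\downarrow0$ and $E\uparrow E^*(r)$ in Theorem~\ref{thm:upper} shows that the lower limit of $-\frac1n\log\Delta_n(r)$ is at least $E^*(r)$.
This includes $r=\infty$, since a fully informed server can simulate the reporters.

It remains to check that Theorem~\ref{thm:lower} applies to every $E>E^*(r)$.
The constraints \eqref{eq:polytope} are linear in $(\vv q,E)$, so for $s\in[0,1]$,
\begin{align}
(1-s)P_0+sP_E\subseteq P_{sE}.
\label{eq:minkowski}
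\end{align}
Choose $s<1$ with $sE>E^*(r)$, so that $R(sE)\ge r$.
If $r=\infty$, then $P_{sE}$ has no interior, and \eqref{eq:minkowski} forces $P_E=\emptyset$.

For finite $r$, we use the inequality of Brascamp and Lieb \cite{BrascampL1976}: bounded open convex sets satisfy
\begin{align*}
\lambda((1-s)\Omega+s\Omega')\le(1-s)\lambda(\Omega)+s\lambda(\Omega').
\end{align*}
It is stated for the Laplacian, and a linear change of variables gives it for $\LL$.
The infimum in \eqref{eq:rate} can be restricted to convex sets, and Minkowski combinations of product sets are product sets.
Hence $r\le R(sE)\le(1-s)r_c+sR(E)$.
Since $r_c<r$, we get $R(E)>r$.
\end{proof}

\begin{remark}
\label{rem:ties}
Suppose \eqref{eq:static} has finitely many minimizers, each of the form in Sec.~\ref{sec:assumptions}.
This happens for identical users with a strictly concave cost when $\bar c/f_i$ is a non-integer between $1$ and $m$.
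Each minimizer is unique within a small polytope around it, so the proof of Claim~\ref{claim:gap} applies there.
Outside these polytopes, the gap is bounded away from zero.
Theorem~\ref{thm:main} therefore holds with the smallest of the thresholds, and with the largest exponent among the minimizers whose threshold is below $r$.
\end{remark}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

With large finite buffers and concave costs of shortfall, knowledge of the buffer levels turns a gap of order about $1/n$ into an exponentially small one.
We have located the feedback capacity at which this happens, and found the optimal exponent at every larger capacity.
Rare fluctuations of supply and consumption determine a polytope of safe buffer levels.
Typical fluctuations of consumption determine, through an eigenvalue, the information needed to stay in it.

Four questions remain.
(i)~Does $n\Delta_n(r)$ converge for $r<r_c$ when the costs have finite slope, and what is the order of the gap at $r=r_c$?
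(ii)~\AlgName{} relies on an average power constraint and occasionally sends very strong signals.
What is the trade-off under a peak constraint, or over a digital link?
The lower bound still applies by Remark~\ref{rem:channels}, but it may not be tight.
(iii)~What replaces $P_E$ when supply and consumption are correlated over time, or when the power $\alpha$ in \eqref{eq:alpha} varies across users?
(iv)~Can the same exponent be reached when the consumption statistics must be learned through the feedback channel?

\appendices

\section{Proof of Claim~\ref{claim:fisher}}
\label{sec:app-fisher}

Suppose the claim is false.
Then there are laws $\mu_j$ on $P_0$, with independent groups, such that $\mu_j(P_E)\ge1-1/j$ and $J(\mu_j*\gamma_{2/j})<2r'$.
Along a subsequence, $\mu_j$ converges weakly to a law $\mu$ with independent groups.
Since $P_E$ is closed, $\mu(P_E)=1$.

Let $\psi_j$ be the square root of the density of $\mu_j*\gamma_{2/j}$.
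These laws are tight and also converge to $\mu$, and the $\psi_j$ are bounded in $H^1(\mathbb R^d)$.
By Rellich's theorem and tightness, a further subsequence converges in $L^2$, and weakly in $H^1$, to some $\psi$.
Thus $\mu$ has density $\psi^2$, and $2\int|\gs\psi|^2\le r'$.

The support of $\mu$ is a product of compact sets, so its convex hull is a product of compact convex sets.
This hull lies in $P_E$.
Its interior $\Omega$ is nonempty because $\mu$ has a density, and $\psi$ vanishes almost everywhere outside $\Omega$.
Shrinking $\psi$ slightly toward a point of $\Omega$ and mollifying approximates it in $H^1$ by functions in $C_c^\infty(\Omega)$.
Therefore $R(E)\le2\lambda(\Omega)\le r'$, a contradiction.

\section{Proof of Claim~\ref{claim:cruise}}
\label{sec:app-cruise}

Distances below are in the maximum norm.
Take $\epsilon$ so small that the $(C_0+2)\epsilon$-neighborhood of $\vv y^\circ$ lies in $\Omega$, the $2\epsilon$-neighborhood of $\Omega$ lies in $K$, and $(C_0+5)\epsilon<b_0$.
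After a successful recovery, $\vv v$ starts within $(C_0+1)\epsilon$ of $\vv y^\circ$, and $x_0\le(C_0+2)\epsilon$.
So the first slot has no alarm, and $W$ starts at a bounded value.

Each $\phi_\ell$ is positive in $\Omega_\ell$ and smooth up to the boundary, where its gradient is nonzero by Hopf's lemma \cite[Ch.~6]{Evans2010}.
On the set where all $\phi_\ell\ge\frac12n^{-1/20}$, the derivatives of $W$ of orders one to three are therefore $\OO(n^{1/5})$.
In particular, a reporter without an alarm sends signals of size $\OO(n^{-4/5})$.

\subsection{Part (a)}
Except with probability $e^{-\delta n^2}$, all noise samples have magnitude at most $n/4$.
The phase then ends just after the first slot with an alarm, if there is one.
We have $\vv x=\vv v-\vv D/n$ as long as no user of $N$ has had a shortfall or an overflow.
In a slot without alarms, $\vv x$ is then within $\epsilon$ of $\Omega$, and $x_0<(C_0+3)\epsilon$.
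Each $x_i$ moves by at most $M/n$ per slot, and $K$ is at positive distance from the faces of $P_0$.
By induction, the state stays good up to and including the start of the next cycle, with no shortfall in $N$ and no overflow.
All the supply goes to $N_+$, so there is no waste.

\subsection{An Inequality for $W$}
Consider one group, and write $\phi=\phi_\ell$, $\lambda=\lambda(\Omega_\ell)$, $g=-2\log\phi$, and $u=\eta e^{g/4}$.
From $\LL\phi=-\lambda\phi$ we get $\LL g=2\lambda+\frac12|\gs g|^2$.
The summand of $W$ is $W_\ell=g+4u$, and
\begin{align*}
\gs W_\ell=(1+u)\gs g,\quad
\LL W_\ell=(1+u)\LL g+\tfrac u4|\gs g|^2.
\end{align*}
Consequently,
\begin{align*}
\LL W_\ell-\tfrac12|\gs W_\ell|^2\le2\lambda+u\left(2\lambda-\tfrac14|\gs g|^2\right).
\end{align*}
Since $|\gs g|\to\infty$ at the boundary, the last term is negative outside a compact set that does not depend on $\eta$.
On that set it is at most $C\eta$.
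Summing over groups gives
\begin{align}
\LL W\le\Lambda+\tfrac12|\gs W|^2,\qquad\Lambda=2\lambda(\Omega)+C\eta.
\label{eq:super}
\end{align}
We fix $\eta$ so that $\Lambda<r$.
Note also that $|\gs W|\to\infty$ at $\partial\Omega$.

\subsection{Part (b)}
Replace every noise sample of magnitude above $\log n$ by zero.
This changes the phase with probability smaller than any power of $1/n$.
The energy is polynomially bounded, so the effect on its mean is $o(1)$.

In a slot without alarms, the increment of $\vv v$ is
\begin{align*}
-\frac{\Sigma\nabla W(\vv v)}{n^2}+\frac{\Sigma^{1/2}\vv Z-(\vv F-\vv f)}n.
\end{align*}
Its size is $\OO((\log n)/n)$, so all $\phi_\ell$ stay above $\frac12n^{-1/20}$ along the step.
Given the past, its mean is $-\Sigma\nabla W/n^2$, and its second moment matrix is $2\Sigma/n^2+\OO(n^{-18/5})$.
Write $\EX_t$ for this conditional expectation.
Taylor's formula and \eqref{eq:super} give
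\begin{align*}
\EX_tW(\vv v(t+1))-W(\vv v(t))&=\frac{\LL W-|\gs W|^2+o(1)}{n^2}\\
&\le\frac{\Lambda+o(1)}{n^2}-\frac12|X(t)|^2.
\end{align*}
Sum this over the slots before the first alarm, and use $W\ge0$.
Their expected energy is at most $\OO(1)+(\Lambda+o(1))n^7$.
The slot with an alarm adds $\OO(n^2)$, which proves the energy bound.

It remains to show that each alarm in \eqref{eq:alarm} has probability $o(1)$.
The derivatives of $e^{W/4}$ of orders one to three are $\OO(n^{3/5})e^{W/4}$, and $W$ changes by $o(1)$ in a step.
The same expansion bounds the mean increment of $e^{W/4}$ by
\begin{align*}
&\frac{e^{W/4}}{4n^2}\left(\LL W-\tfrac34|\gs W|^2+o(1)\right)\\
&\qquad\le\frac{e^{W/4}}{4n^2}\left(\Lambda+1-\tfrac14|\gs W|^2\right)\le\frac C{n^2}.
\end{align*}
The last step holds because the bracket is negative outside a compact subset of $\Omega$.
So $e^{W/4}$, stopped at the first alarm or after $n^9$ slots, has mean $\OO(n^7)$.
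An alarm of the first kind implies $W\ge4\eta n^{1/40}$, and so has probability $\OO(n^7e^{-\eta n^{1/40}})$.

For the other two alarms, note that $\vv U=\vv f+\Sigma^{1/2}\vv Z+o(1)$ in slots without alarms.
Up to this uniform $o(1)$ term, each of the sequences
\begin{align*}
-U_i,\qquad U_N-c,\qquad c-U_N-F_0
\end{align*}
is i.i.d.\ with terms of size $\OO(\log n)$.
Their means are negative, by $f_i>0$ and \eqref{eq:slack}.
By Hoeffding's inequality and a union bound, with probability $1-o(1)$, all their sums over intervals before the first alarm are at most $\sqrt n$.
Assume this event.

Since $S_i\le D_i^+$, we have $D_i(t+1)\ge\min(D_i(t),0)+U_i(t)$, so $D_i\ge-\sqrt n$.
Whenever $D_N\ge M$, the whole supply goes to $N$ and $D_N$ changes by $U_N-c$.
Hence $D_N\le\sqrt n+\OO(\log n)$, and so every $|D_i|$ is $\OO(\sqrt n)$.
Finally,
\begin{align*}
S_0(t)=c(t)-U_N(t)+D_N(t+1)-D_N(t).
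\end{align*}
Sum $S_0-F_0$ from the last time buffer $0$ was empty, or from the start of the phase if it has not been empty.
This shows that $Q_0$ exceeds its initial value by at most $\OO(\sqrt n)$.
So neither of the other two alarms occurs, and the proof is complete.

\end{document}
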